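# A Short Proof of Local Optimality for MMD-based Fair PCA over the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim, Olfat, Hasegawa-Johnson and Yoo (2022) compute fair principal components with a Riemannian penalty method. They state two local optimality guarantees for its limit points: an exact one for ideal hyperparameters and an approximate one for practical hyperparameters. We derive both from one comparison inequality and one compactness argument. The approximate guarantee is proved under their formal assumption, with an explicit coefficient. For the exact guarantee, we take their requirement that the iterates be "sufficiently close" to local minimizers to mean that the distance tends to zero. Their formal assumption omits this requirement, and a dataset of twelve points shows that the exact guarantee is then false.

## 1 Introduction

A low-dimensional representation can pass information about a protected attribute to every model trained on it. Fair PCA addresses this by seeking a high-variance projection under which the protected groups have the same distribution. Lee et al. (2022) express this constraint through the maximum mean discrepancy (MMD) and solve the resulting problem, MbF-PCA, with a version of the penalty method REPMS (Liu and Boumal 2020).

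Their analysis uses six lemmas and a standing feasibility assumption. It passes to the limit both in an auxiliary sequence of minimizers and in a sequence of sets of almost critical points. In this work we avoid these limits by comparing the limit point of the algorithm directly with a minimizer of one subproblem.

This paper makes three contributions:

- We give a short proof of both guarantees that uses only compactness and Lipschitz bounds. The statements are in Section 3.2, and the whole proof is in Appendix A.
- We give the coefficient $\beta$ of the approximate guarantee in closed form. Neither $\beta$ nor the error function $g$ depends on the run.
- We show that the exact guarantee cannot be proved from the formal assumption of Lee et al. alone, and that it does follow from that assumption when the tolerance decays fast enough. See Section 3.3. Appendix A does not depend on these two results.

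## 2 Preliminaries

### 2.1 Notations

For $p>d$, the Stiefel manifold $St(p,d)=\{V\in\mathbb R^{p\times d}:V^\intercal V=I_d\}$ is compact, so every sequence in it has a limit point. Matrix norms are Frobenius norms, and $\operatorname{grad}$ is the Riemannian gradient. We write $B_r(U)=\{V\in St(p,d):\|V-U\|<r\}$.

### 2.2 MMD and MbF-PCA

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be the samples of the two groups in $\mathbb R^p$, and let $\Sigma\neq0$ be the covariance matrix of the pooled sample. Let $\phi$ be the feature map of the RBF kernel, so that $\langle\phi(u),\phi(u')\rangle=e^{-\|u-u'\|^2/2\sigma^2}$. The negative explained variance and the squared MMD (Gretton et al. 2012) are the smooth functions

$$f(V)=-\langle\Sigma,VV^\intercal\rangle,\qquad h(V)=\Big\|\frac1m\sum_i\phi(V^\intercal X_i)-\frac1n\sum_j\phi(V^\intercal Y_j)\Big\|^2 .$$

We call $V$ **fair** if $h(V)=0$. MbF-PCA is the problem

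$$\min_{V\in St(p,d)}f(V)\quad\text{subject to}\quad h(V)=0. \tag{1}$$

Put $L_f=2\|\Sigma\|$ and $\ell=\frac1\sigma\big(\frac1m\sum_i\|X_i\|+\frac1n\sum_j\|Y_j\|\big)$, and let $L_h$ be any Lipschitz constant of $h$ on $St(p,d)$.

## 3 REPMS for MbF-PCA, and its guarantees

### 3.1 Description of Algorithm 1

Let $\mathcal Q(V,\rho)=f(V)+\rho h(V)$. The hyperparameters satisfy $\epsilon_0,d_{min}>0$, $\ \epsilon_{min},\tau\ge0$, $\ 0<\theta_\epsilon<1<\theta_\rho$ and $0<\rho_0\le\rho_{max}\le\infty$.

> **Algorithm 1** (Lee et al. 2022, with no iteration limit). Choose $V_0$. For $k=0,1,\dots$:
>
> 1. Starting from $V_k$, approximately minimize $\mathcal Q(\cdot,\rho_k)$ to obtain $V_{k+1}$ with $\|\operatorname{grad}\mathcal Q(V_{k+1},\rho_k)\|\le\epsilon_k$.
> 2. Return $V_{k+1}$ if $\|V_{k+1}-V_k\|\le d_{min}$, $\epsilon_k\le\epsilon_{min}$ and $h(V_{k+1})\le\tau$.
> 3. Set $\epsilon_{k+1}=\max\{\epsilon_{min},\theta_\epsilon\epsilon_k\}$.
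> 4. Set $\rho_{k+1}=\min\{\theta_\rho\rho_k,\rho_{max}\}$ if $h(V_{k+1})>\tau$, and $\rho_{k+1}=\rho_k$ otherwise.

If the algorithm returns, we extend the sequence by repeating its output. This is consistent with steps 1, 3 and 4, so the results below also cover returned points.

### 3.2 Theoretical guarantees for Algorithm 1

Let $C_\rho$ be the set of critical points of $\mathcal Q(\cdot,\rho)$, which is compact and nonempty. Following Lee et al., let $W_{k+1}$ be a point of $C_{\rho_k}$ nearest to $V_{k+1}$.

**Assumption 1** (locality). *There is $r>0$ such that, for every $k$, $W_{k+1}$ minimizes $\mathcal Q(\cdot,\rho_k)$ on $B_r(W_{k+1})$.*

This is the formal assumption in their supplement. Their inequality is printed with $\rho_{k+1}$ in place of $\rho_k$, and all our arguments work with either index. Their main text also asks that each iterate be "sufficiently close" to a local minimizer. We need this only when the penalty diverges, in the following form.

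**Assumption 2** (closeness). *If $\rho_k\to\infty$, then $\|V_k-W_k\|\to0$.*

The two theorems are numbered as in Lee et al.

**Theorem 1** (ideal setting). *Let $\rho_{max}=\infty$ and $\epsilon_{min}=\tau=0$. Under Assumptions 1 and 2, every limit point $\overline V$ of $\{V_k\}$ satisfies the following.*

*(A) $\overline V$ minimizes $h$ on $B_r(\overline V)$.*

*(B) $f(\overline V)\le f(V)$ for all fair $V\in B_r(\overline V)$. In particular, if $\overline V$ is fair, it is a local minimizer of (1).*

Since $h\ge0$, the property in (A) is necessary for fairness.

**Theorem 2** (practical setting). *Let $\rho_{max}<\infty$. There is a continuous increasing function $g$ with $g(0)=0$, depending only on $f,h,\rho_0,\theta_\rho,\rho_{max}$, with the following property. Let $\tau>0$, let $\epsilon_{min}>0$ be small enough that $\tilde r=r-g(\epsilon_{min})>0$, and put*

$$\beta(\rho_{max},\tau)=\min\Big\{\frac{L_f}{\rho_0},\ \max\Big\{\frac{L_f}{\rho_{max}},\,2\ell\sqrt\tau\Big\}\Big\}. \tag{2}$$

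*Under Assumption 1, every limit point $\overline V$ of $\{V_k\}$ satisfies*

*(A) $h(\overline V)\le h(V)+\beta\|V-\overline V\|+(\beta+L_h)\,g(\epsilon_{min})$ for all $V\in B_{\tilde r}(\overline V)$;*

*(B) $f(\overline V)\le f(V)+2\|\Sigma\|\,g(\epsilon_{min})$ for all fair $V\in B_{\tilde r}(\overline V)$.*

These statements compare with the originals as follows.

- We do not assume that (1) is feasible, and the inequalities in (B) do not require $\overline V$ to be fair.
- By (2), $0<\beta\le2\|\Sigma\|/\rho_0$. Moreover, $\beta$ is nonincreasing in $\rho_{max}$ and nondecreasing in $\tau$, and it tends to $0$ as $\rho_{max}\to\infty$ and $\tau\to0$. Our proof also gives (A) with the original, run-dependent value $\beta=L_f/\lim_k\rho_k$.
- Lee et al. print the opposite monotonicities for $\beta$, namely those they argue for its denominator $\lim_k\rho_k$. The printed version also holds, in the weak sense, because $\beta$ may be raised to the constant $L_f/\rho_0$.
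- They call $g$ decreasing. The function they construct grows with $\epsilon$, so we read this as $g(\epsilon)\downarrow0$ when $\epsilon\downarrow0$.

### 3.3 The role of closeness

Lee et al. aim to deduce closeness in the limit from the gradient tolerance. Their argument asserts that $C_{\rho_k}$ converges to the critical set of $h$ when $\rho_k\to\infty$. This assertion can fail, and the theorem can fail with it.

**Proposition 1.** *There are a dataset of twelve points in $\mathbb R^3$ and a run of Algorithm 1 in the ideal setting, with $d=1$, such that:*

- *each $W_{k+1}$ is a global minimizer of $\mathcal Q(\cdot,\rho_k)$, so Assumption 1 holds for every $r$;*
- *each step is a descent step, that is, $\mathcal Q(V_{k+1},\rho_k)<\mathcal Q(V_k,\rho_k)$;*
- *$V_k$ converges to a fair point that is not a local minimizer of (1).*

*The data can be chosen so that $\lim_k\|V_k-W_k\|$ is an arbitrarily small positive number.*

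Thus Assumption 2 can neither be dropped nor be replaced by a positive threshold independent of the data. It does hold automatically when the tolerance decays fast enough.

**Proposition 2.** *There is $N$, depending only on $f$ and $h$, such that Assumption 2 holds in the ideal setting whenever $\theta_\epsilon<\theta_\rho^{-N}$. For such $\theta_\epsilon$, Theorem 1 holds under Assumption 1 alone.*

Both propositions are proved in Appendix B.

## 4 Related Work

### 4.1 Fair PCA

Olfat and Aswani (2019) introduced the requirement that the projected groups be hard to distinguish, and relaxed it to a semidefinite program. The MMD formulation, Algorithm 1 and the original forms of both theorems are due to Lee et al. (2022). The points $W_k$ and, essentially, the modulus $\omega$ in Lemma 2 are also theirs. We know of no other proof of these theorems and no earlier counterexample.

### 4.2 Penalty Methods

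The comparison in Lemma 1 is a local form of the classical argument for globally solved subproblems (Nocedal and Wright 2006, Theorem 17.1; Birgin and Martínez 2014), which Lee et al. also adapt. Our simplification is to make this comparison before taking any limit, and to use the fact that a capped penalty takes only finitely many values.

On manifolds, Liu and Boumal (2020) and Birgin et al. (2026) obtain KKT conditions at limit points under constraint qualifications. For relaxation methods with complementarity constraints, Kanzow and Schwartz (2015) showed that solving subproblems inexactly can weaken the guarantees at the limit. Proposition 1, whose fair set is $\{xy=0\}$, is a phenomenon of the same kind.

## 5 Conclusion and Future Works

Both guarantees for MbF-PCA reduce to one inequality at a point near a local minimizer of a subproblem. When the penalty is bounded, the gradient tolerance supplies this nearness. When it diverges, nearness has to be assumed or enforced by a faster tolerance schedule. Our counterexample concerns part (B) of Theorem 1, and we have not decided whether part (A) holds without Assumption 2. An explicit value of $N$ in Proposition 2 would also be useful.

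## Appendix A. Proof of the Guarantees for Algorithm 1

### A.1 Lemmas

The function $f$ is $L_f$-Lipschitz, because $f(U)-f(V)=-\langle\Sigma(U+V),U-V\rangle$ and $\|\Sigma V\|\le\|\Sigma\|$ on $St(p,d)$.

Since $1-e^{-t}\le t$, the map $\phi$ is $\sigma^{-1}$-Lipschitz, so $\sqrt h$ is $\ell$-Lipschitz. The inequality $a^2-b^2\le2a(a-b)$ then gives

$$h(U)\le h(V)+2\ell\sqrt{h(U)}\,\|U-V\|. \tag{3}$$

As $\sqrt h\le2$, one admissible value of $L_h$ is $4\ell$.

**Lemma 1.** *Let $W$ minimize $\mathcal Q(\cdot,\rho)$ on $B_r(W)$, let $U\in St(p,d)$ satisfy $\|U-W\|\le\delta$, and let $V\in B_{r-\delta}(U)$. Then*

$$h(U)\le h(V)+\frac{L_f}\rho\|V-U\|+\Big(\frac{L_f}\rho+L_h\Big)\delta, \tag{4}$$

$$f(U)\le f(V)+L_f\,\delta\qquad\text{if $V$ is fair.} \tag{5}$$

*Proof.* Since $V\in B_r(W)$,

$$f(W)+\rho h(W)\le f(V)+\rho h(V).$$

Hence $h(W)\le h(V)+\frac{L_f}\rho(\|V-U\|+\delta)$, and (4) follows from $h(U)\le h(W)+L_h\delta$. If $h(V)=0$, the same display gives $f(W)\le f(V)$, and (5) follows from $f(U)\le f(W)+L_f\delta$. ∎

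**Lemma 2.** *For each nonempty finite set $R$ of penalties, there is a continuous increasing $g$ with $g(0)=0$ such that*

$$\operatorname{dist}(V,C_\rho)\le g(\epsilon)-\epsilon\qquad\text{whenever }\rho\in R\text{ and }\|\operatorname{grad}\mathcal Q(V,\rho)\|\le\epsilon .$$

*Proof.* Let $\omega(\epsilon)$ be the supremum of these distances. It is bounded and nondecreasing, and $\omega(0)=0$. For $t>0$, the continuous function $\|\operatorname{grad}\mathcal Q\|$ has no zero on the compact set $\{(V,\rho):\rho\in R,\ \operatorname{dist}(V,C_\rho)\ge t\}$, so it is bounded away from zero there. Thus $\omega(\epsilon)\to0$ as $\epsilon\to0$. Put

$$g(\epsilon)=\epsilon+\int_1^2\omega(s\epsilon)\,ds .$$

Then $g$ is increasing and $\omega(\epsilon)\le g(\epsilon)-\epsilon\le\omega(2\epsilon)$. This gives the bound and continuity at $0$. For $\epsilon>0$ the integral equals $\epsilon^{-1}\int_\epsilon^{2\epsilon}\omega$, which is continuous. ∎

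### A.2 Proof of Theorem 2

Take $g$ from Lemma 2 for the finite set $R=\{\min(\theta_\rho^j\rho_0,\rho_{max}):j\ge0\}$. For all large $k$, we have $\epsilon_k=\epsilon_{min}$, and the nondecreasing sequence $\rho_k$ equals a fixed $\rho\in R$. Choose one such $k$ with $\|\overline V-V_{k+1}\|\le\epsilon_{min}$. By Lemma 2,

$$\|\overline V-W_{k+1}\|\le g(\epsilon_{min}).$$

Apply Lemma 1 with $U=\overline V$, $W=W_{k+1}$ and $\delta=g(\epsilon_{min})$. Then (5) is (B), and (4) is (A) with $L_f/\rho$ in place of $\beta$.

It remains to prove (A) when $\beta<L_f/\rho$. Since $\rho\ge\rho_0$, (2) then forces $\beta=\max\{L_f/\rho_{max},2\ell\sqrt\tau\}$, and hence $\rho<\rho_{max}$. The penalty has stopped below its cap, so all late iterates satisfy $h\le\tau$. Thus $h(\overline V)\le\tau$, and (3) gives $h(\overline V)\le h(V)+\beta\|V-\overline V\|$. ∎

### A.3 Proof of Theorem 1

If $\rho_k$ is bounded, it is eventually constant. Then all late iterates are fair, so $h(\overline V)=0$, and Lemma 2 with $\epsilon_k\to0$ gives $\|V_k-W_k\|\to0$. Otherwise $\rho_k\to\infty$, and $\|V_k-W_k\|\to0$ by Assumption 2.

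In both cases $\delta_k=\|\overline V-W_{k+1}\|$ tends to $0$ along a subsequence. Fix $V\in B_r(\overline V)$. Far enough along this subsequence, Lemma 1 applies with $(U,W,\rho,\delta)=(\overline V,W_{k+1},\rho_k,\delta_k)$. The limit of (5) is (B). If $\rho_k\to\infty$, the limit of (4) is (A). If not, (A) holds because $h(\overline V)=0$. ∎

## Appendix B. Proofs for Section 3.3

### B.1 Proof of Proposition 1

**The data.** Fix $0<\alpha<\pi/4$ and put

$$a=\tfrac12(1,1,0),\quad b=\tfrac12(1,-1,0),\quad e=(0,0,1),\quad w=(0,\sin\alpha,\cos\alpha).$$

The groups are $\{\pm a,\pm e/2,\pm2w\}$ and $\{\pm b,\pm e/2,\pm2w\}$, so $\Sigma=(I+16ww^\intercal)/12$.

Take any bandwidth $\sigma\ge1$. This includes the median heuristic used by Lee et al.: after projection onto the principal direction $w$, 36 of the 66 pairwise distances exceed $1$.

Write $v=(x,y,z)$ for a point of the unit sphere $St(3,1)$, and let $q(u)=e^{-u^2/2\sigma^2}$. The points common to both groups cancel in $h$, which leaves

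$$f(v)=-\tfrac1{12}-\tfrac43(v\cdot w)^2,$$

$$\begin{aligned}9h(v)&=1-q(x)-q(y)+\tfrac12\big(q(x+y)+q(x-y)\big)\\&=(1-q(x))(1-q(y))+q(x)q(y)\big(\cosh(xy/\sigma^2)-1\big).\end{aligned}$$

Thus $v$ is fair exactly when $xy=0$. Also $h=x^2y^2H(x^2,y^2)$, where $H$ is analytic and $H(0,0)=c:=1/(12\sigma^4)$.

The point $w$ minimizes both $f$ and $h$, so it minimizes $\mathcal Q(\cdot,\rho)$ globally for every $\rho$. The point $e$ is fair. It is not a local minimizer of (1), because $f$ strictly decreases along the fair arc $(0,\sin t,\cos t)$, $0\le t\le\alpha$.

**Near $e$, the nearest critical point is $w$.** Differentiation gives

$$9x\,\partial_xh=\frac{q(x)}{\sigma^2}\Big[x^2\big(1-q(y)\cosh(xy/\sigma^2)\big)+q(y)\,xy\sinh(xy/\sigma^2)\Big]\ge0,$$

since $\cosh(xy/\sigma^2)\le\exp(x^2y^2/2\sigma^4)\le1/q(y)$ for $|x|\le1\le\sigma$. For the tangent vector $\xi=(z,0,-x)$,

$$x\,D\mathcal Q(v,\rho)[\xi]=\tfrac83x^2(v\cdot w)\cos\alpha+\rho z\,x\,\partial_xh .$$

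On $\Omega=\{z>0,\ v\cdot w>0\}$ this is positive unless $x=0$. So a critical point in $\Omega$ is fair, and $\operatorname{grad}h$ vanishes there. It is therefore a critical point of $f$, and the only such point in $\Omega$ is $w$.

The angle from $e$ to $w$ is $\alpha$, while the angle from $e$ to any point outside $\Omega$ is at least $\pi/2-\alpha$. Hence, for every $\rho$, $w$ is the unique nearest point of $C_\rho$ to any $v$ at angle less than $\pi/4-\alpha$ from $e$.

**Almost critical points approach $e$.** Use $(x,y)$ as coordinates on the sphere near $e$, and put $\lambda=\frac83\sin\alpha\cos\alpha$. In these coordinates,

$$\partial_xf=\tfrac83(v\cdot w)\frac{x\cos\alpha}{z},\qquad\partial_yf=-\lambda+O(x^2+|y|).$$

Let $\kappa=\lambda/(2c)$, and let $\gamma(s)$ be the point with coordinates $(s,\kappa s^2)$. At $\gamma(s)$, with $\rho=s^{-4}$,

$$\partial_x\mathcal Q=O(s)+s^{-4}O(s^5)=O(s),\qquad\partial_y\mathcal Q=-\lambda+2c\kappa+O(s^2)=O(s^2).$$

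So there is $M$ with $\|\operatorname{grad}\mathcal Q(\gamma(s),s^{-4})\|\le Ms$ for all small $s>0$.

Moreover, $\frac d{ds}f(\gamma(s))\ge-2\kappa\lambda s-O(s^3)$ and $\frac d{ds}h(\gamma(s))=3\kappa\lambda s^5(1+O(s^2))$. Hence, for all small $s>0$ and all $\rho\ge s^{-4}$,

$$\frac d{ds}\mathcal Q(\gamma(s),\rho)\ge\kappa\lambda s-O(s^3)>0. \tag{6}$$

**The run.** Take any $\epsilon_0>0$, $\theta_\rho>1$ and $\theta_\epsilon\in[\theta_\rho^{-1/4},1)$. For $k\ge-1$, put

$$s_k=(\rho_0\theta_\rho^k)^{-1/4},\qquad V_{k+1}=\gamma(s_k).$$

Choose $\rho_0$ so large that $Ms_0\le\epsilon_0$ and the preceding estimates, including the nearest-point property, hold at $\gamma(s)$ for $0<s\le s_{-1}$.

No iterate is fair, so the algorithm never returns and step 4 gives $\rho_k=s_k^{-4}$. The tolerance in step 1 is met because $Ms_k\le\epsilon_0\theta_\epsilon^k$. By (6), $\mathcal Q(\cdot,\rho_k)$ strictly decreases along $\gamma$ from $V_k$ to $V_{k+1}$. Finally, $W_{k+1}=w$ for all $k\ge0$, while $V_k\to e$. The limiting distance $\|e-w\|=2\sin(\alpha/2)$ can be made arbitrarily small. ∎

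### B.2 Proof of Proposition 2

We use one published result. Call a function *definable* if its graph is described by a first-order formula over the reals built from real constants, $+$, $\times$, $<$ and restrictions to compact cubes of functions analytic near those cubes. For every definable $u:(1,\infty)\to\mathbb R$, there is $N\in\mathbb N$ with $|u(\rho)|\le\rho^N$ for all large $\rho$ (van den Dries 1986).

For $\rho>1$, let $\eta(\rho)$ be the supremum of those $\epsilon\in[0,1]$ for which

$$\|\operatorname{grad}\mathcal Q(V,\rho)\|\le\epsilon\ \Longrightarrow\ \operatorname{dist}(V,C_\rho)\le1/\rho\qquad\text{for all }V\in St(p,d).$$

Lemma 2 with $R=\{\rho\}$ shows that $\eta(\rho)>0$. The manifold is a compact algebraic set, and the entries of $\operatorname{grad}f$ and $\operatorname{grad}h$ extend analytically to $\mathbb R^{p\times d}$. Hence $1/\eta$ is definable, and $\eta(\rho)\ge\rho^{-N}$ for some $N$ and all large $\rho$.

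If $\theta_\epsilon\theta_\rho^N<1$, then $\epsilon_k\rho_k^N\le\epsilon_0\rho_0^N(\theta_\epsilon\theta_\rho^N)^k\to0$. So if $\rho_k\to\infty$, then $\epsilon_k<\eta(\rho_k)$ for all large $k$, and $\|V_{k+1}-W_{k+1}\|\le1/\rho_k\to0$. ∎
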